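\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}

\title{Which Absorbers Compute Generalized Eigenfunctions?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized eigenfunctions of a self-adjoint operator $A$ are often computed by replacing $A$ with $A-iQ$ and letting the absorber $Q\geq0$ tend to zero. We study when this gives the correct limit, in the sense of convergence in measure in the spectral parameter. In one dimension, for every bounded potential and every bounded Jacobi matrix, all absorbing potentials whose height tends to zero work, and so does $\eta|x|^p$ as $\eta\to0$. In every dimension $d\geq2$ and for every $p>0$, the latter fails for some smooth bounded potential. Among absorbers that tend to zero in norm, we characterize by a trace condition those that work for every self-adjoint operator. On $\Z^d$, $d\geq2$, absorption of strength $\epsilon\to0$ outside a ball of radius $R\to\infty$ works for all bounded nearest-neighbor Hamiltonians if and only if $\epsilon R^d\to0$. As an application, an absorbing layer at the end of the Lanczos recurrence computes generalized eigenfunctions on the absolutely continuous spectrum of every bounded self-adjoint operator.
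\end{abstract}

\section{Introduction}

A self-adjoint operator $A$ with continuous spectrum is diagonalized by generalized eigenfunctions, which lie outside the Hilbert space~\cite{GS}. Since $A-\lambda$ has no bounded inverse on the spectrum, they are usually computed by adding absorption. Colbrook, Horning and Xie~\cite{CHX} showed that wave packets built from the resolvent near $\lambda$ converge to generalized eigenfunctions at almost every point of an interval of absolutely continuous spectrum. Their theorem needs no information about $A$ at infinity. The absorption in it is uniform, so it damps the wave everywhere, including the region where one wants to see it.

Many computations instead use $A-iQ$ with a nonuniform $Q\geq0$. Examples include the complex absorbing potentials of molecular scattering~\cite{SM,RM,Muga} and the adiabatic absorbers of photonics~\cite{Oskooi}. Physical damping is also nonuniform, and Ogilvie~\cite{Ogilvie} argued that the dissipation rate of a wave attractor has a limit independent of the damping mechanism. Rigorous work concerns operators with known structure at infinity or in phase space. It includes the convergence of resonances~\cite{Stefanov,Zworski}, dissipative Mourre theory~\cite{Royer}, and low-viscosity limits for internal waves and their models~\cite{GZ,JW}. Without such structure, three questions arise.
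\begin{itemize}
\item An absorber can reflect. \textit{Does a vanishing absorbing potential give the right limit in an arbitrary medium?}
\item Uniform absorption works for every operator. \textit{Which other absorbers do?}
\item Uniform absorption broadens the spectrum. \textit{Can one leave a large region undamped and still converge for every operator?}
\end{itemize}

The answer to the first question depends on the dimension. On the line, every absorbing potential of vanishing height works for every bounded potential, whatever its shape or location (Theorem~\ref{thm:1d}). The standard choice $\eta|x|^p$, $p>0$, works for all bounded potentials on $\R^d$ \textit{if and only if} $d=1$ (Theorems~\ref{thm:1d} and~\ref{thm:cap}). We answer the second question for all absorbers that tend to zero in norm: they must be uniform up to a small relative error and an error of small trace (Theorem~\ref{thm:all}). For the third, we find the exact threshold for absorbing layers on lattices (Theorem~\ref{thm:layer}), and show that the restriction disappears when the layer is placed in Krylov space (Corollary~\ref{cor:lanczos}).

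Throughout, convergence is in Lebesgue measure with respect to $\lambda$, and hence almost everywhere along a subsequence. We do not obtain rates, and the results do not address generalized eigenfunctions of the singular spectrum.

The one-dimensional proof uses the hyperbolic geometry of Weyl functions, following Breimesser and Pearson~\cite{BP} and Remling~\cite{Remling}. Its comparison of damped and undamped Riccati equations is in the spirit of Kotani~\cite{Kotani}, and the passage from weak to strong convergence of boundary values is familiar from Khrushchev's work~\cite{Khrushchev}. The main new step is a contraction estimate, averaged over energy, that holds uniformly in position (Lemma~\ref{lem:site}). The trace estimates are of Kato--Birman type~\cite{Yafaev}. The counterexamples are chains of Mach--Zehnder interferometers.

Section~\ref{sec:setting} defines wave packets with an absorber and gives two examples. Section~\ref{sec:theory} states the theorems, and Section~\ref{sec:lanczos} treats the Lanczos method. The theorems are proved in Appendix~\ref{sec:proofs}.

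\medskip
\noindent\textbf{Notation:} $H$ is a separable, infinite-dimensional Hilbert space whose inner product is conjugate linear in the second argument. The trace norm is $\|\cdot\|_1$ and $\C_+$ is the open upper half-plane. A Herglotz function is an analytic map $\C_+\to\C_+$, and its values on $\R$ are boundary values. The density of the absolutely continuous part of the spectral measure $\mu_{f,\phi}$ of $A$ is $\rho_{f,\phi}$, and $\rho_f=\rho_{f,f}$. The characteristic function of a set $S$ is $\chi_S$.

\section{Absorption in a rigged Hilbert space}\label{sec:setting}

\subsection{Wave packets with an absorber}

An \textit{absorber} is a bounded operator $Q\geq0$. When $A$ is a Jacobi matrix or a Schr\"odinger operator with bounded coefficients, we also allow multiplication by a locally bounded function $Q\geq0$, and define $A-iQ$ by its form. In one dimension we further allow $Q=+\infty$ outside an interval. This means a Dirichlet wall, with the resolvent extended by zero. In each case $R^Q(z)=(A-iQ-z)^{-1}$ exists for $z\in\C_+$, and $m_f^Q(z)=\langle R^Q(z)f,f\rangle$ satisfies
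\begin{equation}\label{eq:energy}
\Im m_f^Q(z)=\langle(Q+\Im z)u,u\rangle\qquad\text{for both }u=R^Q(z)f\text{ and }u=R^Q(z)^*f.
\end{equation}
Thus $m_f^Q$ is the Cauchy transform of a positive measure of mass at most $\|f\|^2$. By polarization and Kolmogorov's theorem, $\langle R^Q(z)f,\phi\rangle$ has boundary values almost everywhere, and
\begin{equation}\label{eq:weak}
\big|\{\lambda\in\R:|\langle R^Q(\lambda)f,\phi\rangle|>s\}\big|\leq C\|f\|\|\phi\|/s
\end{equation}
with an absolute constant $C$. We define the wave packet $u_\lambda^Q$ by
\[
\langle u_\lambda^Q,\phi\rangle=\frac1{2\pi i}\Big[\langle R^Q(\lambda)f,\phi\rangle-\overline{\langle R^Q(\lambda)\phi,f\rangle}\Big].
\]
For $Q=\epsilon I$ this is the Poisson wave packet of~\cite{CHX}. For $Q=0$ the right-hand side is $\rho_{f,\phi}(\lambda)$. In a nuclear rigging $\Phi\subset H\subset\Phi^*$, and for $\phi\in\Phi$, this equals $\rho_f(\lambda)\langle u_\lambda|\phi\rangle$ almost everywhere, where $u_\lambda\in\Phi^*$ is the generalized eigenfunction generated by $f$.

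\begin{definition}
A sequence of absorbers $Q_n$ is \emph{faithful} for $A$ if $R^{Q_n}(z)\to R^0(z)$ strongly for $z\in\C_+$ and, for all $f,\phi\in H$,
\[
\langle u_\lambda^{Q_n},\phi\rangle\to\rho_{f,\phi}(\lambda)\qquad\text{in measure on bounded intervals.}
\]
\end{definition}

The first condition holds for all sequences considered below, because they tend to zero on a core for $A$. Given this, Lemma~\ref{lem:strong} and polarization show that faithfulness is equivalent to the limiting absorption principle $\langle R^{Q_n}(\lambda)f,\phi\rangle\to\langle R^0(\lambda)f,\phi\rangle$, in the same sense.

\subsection{Two canonical examples}\label{sec:examples}

\subsubsection{One wire}

Let $J_0$ be the adjacency operator of $\N=\{1,2,\dots\}$ and $f=\delta_1$. Write $\lambda=2\cos\theta$ and $\omega=e^{-i\theta}$, where $0<\theta<\pi$. Then $m_f^0(\lambda)=m_0(\lambda):=-\omega$ and $\rho_f(\lambda)=\sqrt{4-\lambda^2}/(2\pi)$. To first order, an absorbing potential reflects the outgoing wave $\omega^j$ with amplitude proportional to $\sum_jQ(j)\omega^{2j}$. If $\sum Q$ is bounded and $\sup Q$ is small, Parseval's identity makes this small for most $\theta$. The wave is attenuated but hardly reflected.

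\subsubsection{Two wires}

Let $S\subset\N$. The graph $\Gamma(S)$ consists of two paths $\alpha_1,\alpha_2,\dots$ and $\beta_1,\beta_2,\dots$ and, for each $j\in S$, a \textit{rung} vertex adjacent to $\alpha_j$ and $\beta_j$. We call $j$ the level of these vertices. Let $A_S$ be the adjacency operator and $f=(\delta_{\alpha_1}-\delta_{\beta_1})/\sqrt2$. Functions that are odd under exchange of the wires do not see the rungs, so $m_f^0=m_0$ for every $S$.

Suppose that between two consecutive rungs the absorber attenuates the wires by factors $t_\alpha$ and $t_\beta$, and put $t_\pm=(t_\alpha\pm t_\beta)/2$. Call the odd functions channel 1 and the even functions channel 2. Let $X,Y\in\C^2$ be the outgoing and incoming amplitudes at the left end of this stretch, and $X',Y'$ those at the right end. The rungs are mirrors for channel 2 only, which leads to the relations
\begin{equation}\label{eq:system}
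X'=TX,\quad Y=TY',\quad T=e^{i\vartheta}\begin{pmatrix}t_+&t_-\\t_-&t_+\end{pmatrix},\qquad Y_1'=0,\quad Y_2'=\nu X_2',\quad X_2=\nu'Y_2.
\end{equation}
Here $\vartheta$ is a common phase and $|\nu|,|\nu'|\leq1$. If $t_+<1$, elimination gives
\begin{equation}\label{eq:echo}
Y_1=\frac{e^{2i\vartheta}\nu\,t_-^2}{1-e^{2i\vartheta}\nu\nu't_+^2}\,X_1.
\end{equation}
Unequal absorption therefore sends an echo back to the source, even though the absorber itself reflects nothing.

\section{Convergence theory}\label{sec:theory}

\subsection{One dimension}

A function $Q$ on a half-line is \textit{$\kappa$-gentle} if $Q(x)\leq\kappa$ at every $x$ with $\int_0^xQ\leq1/\kappa$. On a lattice, the integral means the sum over the sites before $x$. On the whole line, we require this in both directions from the origin. A sequence is \textit{gentle} if its terms are $\kappa_n$-gentle with $\kappa_n\to0$. Examples are:
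\begin{itemize}
\item any sequence with $\sup Q_n\to0$;
\item $Q_n=\eta_n|x|^p$ with $p>0$ and $\eta_n\to0$;
\item layers at arbitrary positions whose height tends to zero and whose integral tends to infinity, followed by a wall.
\end{itemize}

\begin{theorem}[Independence of the absorber]\label{thm:1d}
Let $A$ be a bounded Jacobi matrix on $\ell^2(\N)$ or $\ell^2(\Z)$, or let $A=-\mathrm d^2/\mathrm dx^2+V$ on $L^2(\R)$ with $V$ real and bounded. Then every gentle sequence is faithful for $A$.
\end{theorem}
\begin{proof}See Appendix~\ref{sec:proof1d}.\end{proof}

No decay, periodicity or ergodicity of the coefficients is assumed, and no regularity of the absorbers or of the spectral measure.

\subsection{Higher dimensions}

\begin{theorem}[Failure of complex absorbing potentials]\label{thm:cap}
Let $d\geq2$, $p>0$ and $0<\eta_n\to0$. There is a real $V\in C^\infty(\R^d)$, bounded with all its derivatives, such that $Q_n=\eta_n|x|^p$ is not faithful for $-\Delta+V$. More precisely, for some $f\in L^2(\R^d)$ and some compact interval $I$, the densities $\langle u_\lambda^{Q_n},f\rangle$ do not converge to $\rho_f$ in measure on $I$.
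\end{theorem}
\begin{proof}See Appendix~\ref{sec:proofcap}.\end{proof}

\subsection{Absorbers that work for every operator}

\begin{theorem}[Classification]\label{thm:all}
Let $Q_n\geq0$ be bounded operators on $H$ with $\|Q_n\|\to0$, and let $\epsilon_n$ be the bottom of the essential spectrum of $Q_n$. The sequence is faithful for every self-adjoint operator on $H$ if and only if
\begin{equation}\label{eq:T}
\lim_{n\to\infty}\tr\big(|Q_n-\epsilon_n|-\delta\epsilon_n\big)_+=0\qquad\text{for every }\delta>0.
\end{equation}
If \eqref{eq:T} fails, there are a bounded self-adjoint $A$ and a unit vector $f$ with $\rho_f(\lambda)=\sqrt{4-\lambda^2}/(2\pi)$ on $[-2,2]$, such that $\langle u_\lambda^{Q_n},f\rangle$ does not converge to $\rho_f$ in measure on $[-1,1]$.
\end{theorem}
\begin{proof}See Appendix~\ref{sec:proofall}.\end{proof}

In particular, let $Q\geq0$ be bounded and $0<\eta_n\to0$. Then $\eta_nQ$ is faithful for every operator if and only if $Q$ is trace class or $Q-cI$ is compact for some $c>0$. The last assertion of the theorem shows that an analytic spectral density does not prevent failure.

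On lattices, the trace obstruction already occurs for local operators. Fix $\chi:[0,\infty)\to[0,1]$ with $\chi=0$ on $[0,1]$ and $\chi=1$ on $[2,\infty)$.

\begin{theorem}[Threshold for absorbing layers]\label{thm:layer}
Let $d\geq2$ and $Q_n(x)=\epsilon_n\chi(|x|/R_n)$, where $\epsilon_n\to0$ and $R_n\to\infty$. The sequence is faithful for every bounded self-adjoint nearest-neighbor operator on $\ell^2(\Z^d)$ if and only if $\epsilon_nR_n^d\to0$. Otherwise it fails for the adjacency operator of some subset of $\Z^d$, extended by zero.
\end{theorem}
\begin{proof}See Appendix~\ref{sec:proofall}.\end{proof}

For $d=1$, Theorem~\ref{thm:1d} requires no relation between $\epsilon_n$ and $R_n$.

\section{Application to the Lanczos method}\label{sec:lanczos}

Let $A$ be any bounded self-adjoint operator and $f$ a unit vector with infinite-dimensional Krylov space. The Lanczos recurrence produces orthonormal vectors $v_1=f,v_2,\dots$ and real $n\times n$ tridiagonal matrices $T_n$. In the recursion method~\cite{HHK}, the spectral density is recovered by guessing how the recurrence continues. An absorbing layer removes the need to guess.

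\begin{corollary}\label{cor:lanczos}
Let $P_n$ project onto the last $\ell_n$ coordinates of $\C^n$, where $1\leq\ell_n\leq n$, $0<\epsilon_n\to0$ and $\epsilon_n\ell_n\to\infty$. For real $\lambda$, solve
\[
(T_n-i\epsilon_nP_n-\lambda)x=e_1\qquad\text{and set}\qquad u_\lambda^{(n)}=\frac1\pi\sum_{j=1}^n(\Im x_j)\,v_j .
\]
Then $\langle u_\lambda^{(n)},\phi\rangle\to\rho_{f,\phi}(\lambda)$ in measure on bounded intervals, for every $\phi\in H$. Moreover, $\langle u_\lambda^{(n)},f\rangle$ is a probability density with the same moments as $\mu_{f,f}$ up to order $2(n-\ell_n)$.
\end{corollary}

\begin{proof}
A null vector of the system satisfies $P_nx=0$, and so vanishes by the recurrence. On the closed span of the $v_j$, the operator $A$ is a bounded Jacobi matrix. The absorbers $\epsilon_nP_n$, followed by a wall, form a gentle sequence. Theorem~\ref{thm:1d} gives the convergence, after projecting $\phi$ onto this span. The function $x_1(z)$ is Herglotz and has no real poles. Also $\langle(T_n-i\epsilon_nP_n)^ke_1,e_1\rangle=\langle A^kf,f\rangle$ for $k\leq2(n-\ell_n)$. The moments are read off from the expansion of $x_1$ at infinity by the Hamburger--Nevanlinna theorem~\cite[Ch.~3]{Akhiezer}.
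\end{proof}

The thickness $\ell_n$ may tend to infinity arbitrarily slowly.

\appendix
\section{Proofs of convergence and divergence}\label{sec:proofs}

\subsection{Stability of boundary values}

Put $\Theta(m)=(m-i)/(m+i)$ and, for a compact interval $I$,
\[
\dist_I(m,m')=\int_I|\Theta(m(\lambda))-\Theta(m'(\lambda))|\dd\lambda=\int_I\frac{2|m-m'|}{|m+i|\,|m'+i|}\dd\lambda .
\]
For Herglotz functions, $\dist_I(m_n,m)\to0$ is equivalent to convergence in measure on $I$.

\begin{lemma}\label{lem:strong}
Let $m_n\to m$ pointwise on $\C_+$, all of them Herglotz.
\begin{enumerate}
\item[(i)] $\dist_I(m,m')\leq\liminf\dist_I(m_n,m')$ for every Herglotz $m'$.
\item[(ii)] Let $B\subset\R$ be bounded and measurable. If $\Im m=0$ on $B$, or if $\Im m_n\to\Im m$ in measure on $B$, then $m_n\to m$ in measure on $B$.
\end{enumerate}
\end{lemma}

\begin{proof}
Uniformly bounded analytic functions that converge on $\C_+$ have weak-$*$ convergent boundary values. This gives (i). In (ii) it shows that $e^{ism_n}\to e^{ism}$ weakly in $L^2(B)$ for $s>0$. Either hypothesis gives $\limsup\|e^{ism_n}\|_{L^2(B)}\leq\|e^{ism}\|_{L^2(B)}$, so the convergence is strong. Integrating against $e^{-s}\dd s$ gives $(1-im_n)^{-1}\to(1-im)^{-1}$ in $L^2(B)$.
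\end{proof}

We often use (i) in the following form, which we call \textit{persistence}. Fix $Q$, and let $B_j$ be bounded self-adjoint operators with $B_jR^Q(z)f\to0$ for each $z\in\C_+$. By the resolvent identity, a strict inequality $\dist_I(m_f^Q,m')>\gamma$ for $A$ remains true for $A+B_j$ when $j$ is large.

\begin{lemma}\label{lem:trace}
Let $z=\lambda+i\sigma$ with $\sigma>0$, and let $v$ be $R^Q(z)f/|m_f^Q(z)+i|$ or $R^Q(z)^*f/|m_f^Q(z)+i|$. Then
\begin{equation}\label{eq:smooth}
\int_\R|\langle v,e\rangle|^2\dd\lambda\leq\pi\|e\|^2\qquad(e\in H).
\end{equation}
For bounded absorbers $Q$ and $Q'$, it follows that $\dist_I(m_f^Q,m_f^{Q'})\leq2\pi\|Q-Q'\|_1$.
\end{lemma}

\begin{proof}
Let $\tilde R$ be the resolvent for the absorber $Q+\langle\cdot,f\rangle f$. Since $\tilde Rf=R^Qf/(1-im_f^Q)$, the vector $v$ equals $\tilde Rf$ or $\tilde R^*f$ up to a phase. By \eqref{eq:energy} for this absorber, $|\langle v,e\rangle|^2\leq\Im\langle\tilde R(z)e,e\rangle$. The integral of the right-hand side is at most $\pi\|e\|^2$.

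Let $v$ be the first vector for $Q$ and $v'$ the second vector for $Q'$. The resolvent identity gives
\begin{equation}\label{eq:resid}
|\Theta(m_f^Q(z))-\Theta(m_f^{Q'}(z))|=2|\langle(Q-Q')v,v'\rangle|.
\end{equation}
Diagonalize $Q-Q'$, apply Cauchy--Schwarz and \eqref{eq:smooth}, and let $\sigma\to0$.
\end{proof}

\subsection{One dimension}\label{sec:proof1d}

Let $\varrho(z,z')=|z-z'|/|z-\overline{z'}|$ be the pseudohyperbolic distance. It is invariant under automorphisms of $\C_+$, and $|\Theta(z)-\Theta(z')|\leq2\varrho(z,z')$. For $M\in\C_+$ and $\Im W\geq0$, put $r=(W-M)/(W-\overline M)$. Differentiation gives
\begin{equation}\label{eq:flow}
\frac{\mathrm d}{\mathrm dq}\varrho(W+iq,M)^2\Big|_{q=0}=\frac{F(r)}{\Im M},\qquad F(r)=(1+|r|^2)\Re r-2|r|^2\leq\Re r-|r|^2 .
\end{equation}
The term $-|r|^2$ is a contraction. The next lemma shows that $\Re r$ almost averages to zero. We write $\E$ for integration over $\R$ against the Poisson kernel of a point $z_0\in\C_+$.

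\begin{lemma}\label{lem:site}
Let $M,N,W$ be Herglotz functions, $\Sigma\subset\R$ measurable and $0<\delta\leq1/2$. Suppose that $M$ and $N$ take values in $\C_+$ on $\Sigma$, and that
\[
\E\chi_\Sigma\geq1-\delta,\qquad\varrho(M,-\overline N)\leq\delta\ \text{ on }\Sigma,\qquad\varrho(W(z_0),M(z_0))\leq\delta .
\]
Then, with an absolute constant $C_0$,
\[
\E\Big[\chi_\Sigma\frac{F(r)}{\Im M}\Big]\leq\frac{C_0\sqrt\delta-\E[\chi_\Sigma|r|^2]}{\Im M(z_0)} .
\]
\end{lemma}

\begin{proof}
After applying one real affine map to $M$, $W$ and $-N$, we may assume that $M(z_0)=i$. Write $\hat M=\Theta(M)$, and likewise for $N$ and $W$. Since $\Theta(-\overline N)$ is the conjugate of $\hat N$, we have $\E|\overline{\hat M}-\hat N|\leq4\delta$. Analyticity gives $\E\hat M=\E[\hat M\hat N]=0$. Hence
\begin{equation}\label{eq:vmo}
\E|\hat M|^2=\E\big[\hat M(\overline{\hat M}-\hat N)\big]\leq4\delta,\qquad|\hat N(z_0)|\leq4\delta .
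\end{equation}

Next we show that $g=\chi_\Sigma/\Im M$ is close to $1$ in mean. The function $h=\Re[2i/(M+N)]$ is positive and harmonic on $\C_+$, so
\[
\E h\leq h(z_0)=\Re(1-\hat N(z_0))\leq1+4\delta .
\]
On $\Sigma$,
\[
h\,\Im M=\Re\Big[1-\frac{\overline M+N}{M+N}\Big]\geq1-\delta .
\]
Thus $\E g\leq1+10\delta$. Also $1/\Im M=|1-\hat M|^2/(1-|\hat M|^2)\geq1-2|\hat M|$, so \eqref{eq:vmo} gives $\E(1-g)_+\leq\delta+4\sqrt\delta$. Therefore $\E|g-1|=\E(g-1)+2\E(1-g)_+\leq C\sqrt\delta$.

Finally,
\[
r=\frac{1-\overline{\hat M}}{1-\hat M}\cdot\frac{\hat W-\hat M}{1-\hat W\overline{\hat M}},\qquad\text{so that}\qquad|r-\hat W|\leq C|\hat M|\quad\text{on }\Sigma .
\]
Since $|\E\hat W|=|\hat W(z_0)|\leq\delta$, we obtain $|\E[\chi_\Sigma r]|\leq C\sqrt\delta$. As $|F|\leq4$, we have $\E[gF(r)]\leq\E[\chi_\Sigma F(r)]+4\E|g-1|$. The bound on $F$ in \eqref{eq:flow} completes the proof.
\end{proof}

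\begin{proof}[Proof of Theorem~\ref{thm:1d}]
\textit{Step 1: Weyl functions.} We first work on a half-line starting at $0$. For a Jacobi matrix, let $b_x$ and $a_x\geq0$ be the diagonal and off-diagonal entries. Let $-1/W_x(z)$ be the $(x,x)$ entry of the resolvent of $A-iQ$ restricted to $\{x,x+1,\dots\}$. For a Schr\"odinger operator, let $W_x=\psi'(x)/\psi(x)$, where $\psi$ is the decaying solution of the damped equation. These are Herglotz functions, and
\begin{equation}\label{eq:riccati}
W_x=z+iQ(x)-b_x-a_x^2/W_{x+1},\qquad\text{respectively}\qquad\partial_xW_x=V-z-iQ-W_x^2 .
\end{equation}
Write $M_x$ for $W_x$ when $Q=0$. Since the coefficients are bounded, $M_x(z_0)$ stays in a compact subset of $\C_+$ as $x$ varies, for each fixed $z_0\in\C_+$.

Let $Q$ be $\kappa$-gentle with $\kappa$ small. We claim that
\begin{equation}\label{eq:close}
|W_x(z_0)-M_x(z_0)|\leq C(z_0)\kappa\qquad\text{whenever}\quad\int_0^xQ\leq\frac1{2\kappa}+1 .
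\end{equation}
Indeed, $Q\leq\kappa$ on $[x,x+1/\kappa]$. Cut off the undamped decaying solution, normalized at $x$, over this interval by a function with derivatives $O(\kappa)$. The result solves the damped equation with an $L^2$ error $O(\kappa)$. The damped Dirichlet resolvent has norm at most $1/\Im z_0$, so the result is within $O(\kappa)$ of the damped solution in $L^2$. In the continuous case, the equation upgrades this to $H^2(x,x+1)$. This proves \eqref{eq:close}.

For a gentle sequence, \eqref{eq:close} and Lemma~\ref{lem:strong}(ii) give $W_0\to M_0$ in measure on bounded subsets of $\{\Im M_0=0\}$. It remains to treat $\{\Im M_0>0\}$. This set is null if some $a_x$ vanishes, so we assume that all $a_x>0$.

\textit{Step 2: contraction.} Let $\lambda$ be a Lebesgue point of $\Theta(M_0)$ with $\zeta=M_0(\lambda)\in\C_+$, and let $0<\delta\leq1/2$. Put $\Sigma=\{t\in\R:\varrho(M_0(t),\zeta)\leq\delta\}$. If $z_0=\lambda+iy$ with $y$ small enough, then $\E\chi_\Sigma\geq1-\delta$. Fix such a $y$. Define Herglotz functions by $N_0=-\overline\zeta$ and
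\[
N_{x+1}=-a_x^2/(z-b_x+N_x),\qquad\text{respectively}\qquad\partial_xN_x=z-V+N_x^2 .
\]
At real energies, $-\overline{N_x}$ solves the same equation as $M_x$, and this equation acts by automorphisms of $\C_+$. Hence $\varrho(M_x,-\overline{N_x})\leq\delta$ on $\Sigma$, \textit{for every} $x$.

Suppose first that $\int_0^\infty Q=\infty$, and let $L$ be the first point with $\int_0^LQ\geq1/(2\kappa)$. Put $D_x=\E[\chi_\Sigma\,\varrho(W_x,M_x)^2]\leq1$. For small $\kappa$, \eqref{eq:close} allows us to apply Lemma~\ref{lem:site} at every $x\leq L$. In the continuous case, only the term $iQ$ in \eqref{eq:riccati} changes $\varrho(W_x,M_x)$. Thus \eqref{eq:flow} gives
\[
-\partial_xD_x\leq\frac{Q(x)}{\Im M_x(z_0)}\big(C_0\sqrt\delta-D_x\big).
\]
In the discrete case, $\varrho(W_x-iQ(x),M_x)=\varrho(W_{x+1},M_{x+1})$ on $\Sigma$. Applying the lemma to the Herglotz functions $W_x-iQ(x)+iq$, for $0\leq q\leq Q(x)$, gives
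\[
D_x-C_0\sqrt\delta\leq e^{-Q(x)/\Im M_x(z_0)}\big(D_{x+1}-C_0\sqrt\delta\big).
\]
In both cases, for some $c(z_0)>0$,
\begin{equation}\label{eq:D}
D_0\leq C_0\sqrt\delta+e^{-c(z_0)/\kappa}.
\end{equation}
If $\int_0^\infty Q<\infty$, apply this to $Q+\sigma$, which is $2\kappa$-gentle for $0<\sigma<\kappa$ and has Weyl function $W_0(\cdot+i\sigma)$. Letting $\sigma\to0$ gives \eqref{eq:D} with a smaller $c(z_0)$.

\textit{Step 3: convergence in measure.} For a gentle sequence, put $e_n=|\Theta(W_0)-\Theta(M_0)|^2\leq4$. By \eqref{eq:D}, for almost every $\lambda\in\{\Im M_0>0\}$ and all sufficiently small $y$,
\[
\limsup_{n\to\infty}\frac1{2y}\int_{\lambda-y}^{\lambda+y}e_n\leq C\sqrt\delta,
\]
where $C$ is absolute. Let $B$ be a bounded measurable subset of $\{\Im M_0>0\}$. By Vitali's theorem, finitely many disjoint such intervals, with $y\leq1$, cover $B$ up to measure $\delta$. Hence $\limsup\int_Be_n\leq C_B\sqrt\delta$. Since $\delta$ is arbitrary, $W_0\to M_0$ in measure on bounded intervals.

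\textit{Step 4: general vectors.} A gentle sequence remains gentle on any fixed half-line. For a Jacobi matrix, the compression of $R^{Q_n}(\lambda)$ to a finite interval is the inverse of a finite matrix. Its entries involve $Q_n$ only through the values on that interval and the exterior Weyl functions, so they converge in measure. The limiting matrix is invertible almost everywhere, because its inverse has finite boundary values.

For a Schr\"odinger operator, the Green function is $-\psi_-(x)\psi_+(x')/(W^++W^-)$ for $x\leq x'$. Here $W^\pm$ are the Weyl functions of the two half-lines, $\psi_\pm(0)=1$ and $\psi_\pm'(0)=\pm W^\pm$. The absorbers tend to zero locally uniformly, and the limiting denominator is nonzero almost everywhere.

In both cases, $\langle R^{Q_n}(\lambda)f,\phi\rangle\to\langle R^0(\lambda)f,\phi\rangle$ locally in measure for compactly supported $f$ and $\phi$. The bound \eqref{eq:weak} extends this to all $f,\phi\in H$.
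\end{proof}

\subsection{The classification and the lattice threshold}\label{sec:proofall}

In this subsection $I=[-1,1]$, and we use the notation of Section~\ref{sec:examples}. We first justify \eqref{eq:echo}.

\begin{lemma}\label{lem:echo}
For $c,K>0$ there is $\gamma>0$ with the following property. Let $L\geq1$, $S\subset\{1,\dots,L\}$ and $N_n>L$. Let $Q_n\geq0$ be functions on $\Gamma(S\cup\{N_n\})$ with $\sup Q_n\to0$. Suppose that
\[
\tau_\alpha=\sum_{L<j<N_n}Q_n(\alpha_j)\leq K,\qquad\tau_\beta=\sum_{L<j<N_n}Q_n(\beta_j)\leq K,\qquad|\tau_\alpha-\tau_\beta|\geq c .
\]
Then $\liminf\dist_I(m_f^{Q_n},m_0)>2\gamma$ for the operators $A_{S\cup\{N_n\}}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:trace}, we may set $Q_n=0$ on the levels $1,\dots,L$ and $N_n$. It suffices to prove a fixed lower bound along a subsequence of any given subsequence. We may therefore treat convergence in measure as convergence almost everywhere. Let $u=R^{Q_n}(\lambda)f$, with boundary values taken at each vertex.

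On either wire, write $u(l)=x_j\omega^l+y_j\omega^{-l}$ for $l=j,j+1$. For $L<j<N_n$, the equation at site $j$ is
\[
\binom{x_j}{y_j}=\left[1+\frac{Q_n(j)}{2\sin\theta}\begin{pmatrix}-1&-\omega^{-2j}\\\omega^{2j}&1\end{pmatrix}\right]\binom{x_{j-1}}{y_{j-1}} .
\]
Fix $h>0$ and split these sites into at most $K/h+1$ consecutive blocks, each with $\sum Q_n\leq2h$. The product over a block equals its first-order expansion up to $O(h^2)$. The off-diagonal sums tend to zero in $L^2(I)$ by Parseval's identity, since $\sum Q_n^2\to0$. Letting $n\to\infty$ and then $h\to0$, we see that the full product is $\operatorname{diag}(t,1/t)+o(1)$ in measure, where $t=\exp(-\tau/(2\sin\theta))$. This defines $t_\alpha$ and $t_\beta$. They satisfy $|t_-|\geq c_1$ and $t_+\leq1-c_1$ for some $c_1=c_1(c,K)>0$.

Beyond level $N_n$, Theorem~\ref{thm:1d} for $J_0$ gives $u(N_n+1)=(\omega+o(1))u(N_n)$ on each wire. The rung acts on even functions as a potential $2/\lambda$ at one site. Its reflection coefficient is
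\[
\nu=\frac{\omega^{2N_n}}{i\sin2\theta-1},\qquad2^{-1/2}\leq|\nu|\leq1 .
\]
On the levels up to $L$, the even part of $u$ solves a real homogeneous equation. It carries no flux, so $X_2=\nu'Y_2$ with $|\nu'|=1$. Thus \eqref{eq:system} holds with $\vartheta=0$ and errors $o(|X|+|Y|)$. Since $t_+\leq1-c_1$, all amplitudes are $O(|X_1|)$, and \eqref{eq:echo} gives $|Y_1|\geq(c_1^2/3-o(1))|X_1|$.

The equation for the odd part at level $1$ gives $X_1+Y_1=-1$. Hence $\liminf|Y_1|\geq c_1^2/4$, and $m_f^{Q_n}-m_0=2iY_1\sin\theta$. Since $|m_0|=1$, we have $|\Theta(m)-\Theta(m_0)|\geq|m-m_0|/(2+|m-m_0|)$. Fatou's lemma completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
\textit{Sufficiency.} Assume \eqref{eq:T} and let $0<\delta\leq1/2$. Let $Q_n'$ be obtained from $Q_n$ by truncating its spectrum to $[(1-\delta)\epsilon_n,(1+\delta)\epsilon_n]$. Then $\|Q_n-Q_n'\|_1$ is the trace in \eqref{eq:T}. Apply \eqref{eq:resid} to the absorbers $\epsilon_n$ and $Q_n'$. By \eqref{eq:energy}, both $\epsilon_n\|v\|^2$ and $(1-\delta)\epsilon_n\|v'\|^2$ are at most $1/4$, so the right-hand side of \eqref{eq:resid} is at most $\delta$. Also $m_f^0(\lambda+i\epsilon_n)\to m_f^0(\lambda)$ almost everywhere. By Lemma~\ref{lem:trace}, $\limsup\dist_{I'}(m_f^{Q_n},m_f^0)\leq\delta|I'|$ for every compact interval $I'$. Let $\delta\to0$ and polarize.

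\textit{Necessity.} Suppose that \eqref{eq:T} fails. After passing to a subsequence, there are $\delta,c>0$ and a fixed sign such that
\begin{equation}\label{eq:fail}
\tr\big(\pm(Q_n-\epsilon_n)-\delta\epsilon_n\big)_+>2c .
\end{equation}
Take $\gamma$ from Lemma~\ref{lem:echo}, with $K=(c+1)(1+1/\delta)$. We construct a set $S$ and an isometry $\iota:\ell^2(\Gamma(S))\to H$ in stages, and take $A=\iota A_S\iota^*$. We identify $f$ with $\iota f$, so that $m_f^0=m_0$. Start with any orthonormal pair on level $1$, and no rung.

Suppose that $S$ and $\iota$ are fixed up to level $L$, and let $G$ be the span of the vectors used. Let $Q_n^\perp$ be the compression of $Q_n$ to $G^\perp$. Then
\[
\|Q_n-0\oplus Q_n^\perp\|_1\leq2\dim G\,\|Q_n\|\to0 .
\]
The map $T\mapsto\tr T_+$ is Lipschitz in trace norm. So, for large $n$, $Q_n^\perp$ satisfies \eqref{eq:fail} on $G^\perp$ with $c$ in place of $2c$. We can therefore choose $q_1,\dots,q_N$ in its spectrum with
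\[
\pm(q_j-\epsilon_n)>\delta\epsilon_n,\qquad c\leq\sum_{j=1}^N|q_j-\epsilon_n|\leq c+1 .
\]
Here discrete eigenvalues are repeated at most up to multiplicity, and points of the essential spectrum may be repeated freely. In particular, $N\epsilon_n\leq(c+1)/\delta$.

Put a rung at level $L+N+1$. Assign the value $q_j$ to $\alpha_{L+j}$, and the value $\epsilon_n$ to every other vertex above level $L$. Since $\epsilon_n$ is in the essential spectrum of $Q_n^\perp$, we can map these vertices to orthonormal approximate eigenvectors of $Q_n^\perp$ for the assigned values, with residual norms summing to at most $1/n$. This provisionally extends $\iota$.

Let $Q_n'$ be diagonal on the range of $\iota$, with the assigned values and with $0$ on $G$. On the orthogonal complement, let it be the compression of $Q_n$. Then $\|Q_n-Q_n'\|_1\to0$. By Lemma~\ref{lem:echo}, we can fix $n$, as large as we wish, with
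\[
\dist_I(m_f^{Q_n'},m_0)>2\gamma,\qquad2\pi\|Q_n-Q_n'\|_1<\gamma .
\]
The vectors $R^{Q_n'}(z)f$ lie in the range of the provisional $\iota$, and all our operators have norm at most $3$. By persistence, there is $L'>L+N+1$ such that the first inequality survives every change of $S$ and $\iota$ above level $L'$. Keep the choices up to level $L'$ and repeat.

For the final operator, Lemma~\ref{lem:trace} gives $\dist_I(m_f^{Q_n},m_0)>\gamma$ for infinitely many $n$. By Lemma~\ref{lem:strong}(ii), the imaginary parts do not converge to $\Im m_0$ in measure on $I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:layer}]
We have $\tr|Q_n-\epsilon_n|\leq C\epsilon_nR_n^d$, so sufficiency follows from Theorem~\ref{thm:all}. Conversely, suppose that $\epsilon_nR_n^d\geq c_0>0$ along a subsequence, and put $c=c_0(8d)^{-d}/4$.

We draw the wires as paths in $2\Z^d$ and insert the midpoints of their edges. The resulting subset of $\Z^d$ has no unintended adjacencies. Start from the rays $\alpha=\{(j,2,0,\dots,0):j\geq0\}$ and $\beta=\{(j,0,\dots,0):j\geq0\}$. A rung is a point $(j,1,0,\dots,0)$ with $j$ even. A \textit{hairpin} of depth $N$ in direction $e$ replaces an edge $[x,x']$ of $2\Z^d$ by the path through $x$, $x+2Ne$, $x'+2Ne$ and $x'$. It adds $2N$ edges.

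Suppose that the modifications made so far lie in $x_1<s_0$, with $s_0$ even, and have lengthened both wires equally. Take $n$ large and $k=\lfloor R_n/(4d)\rfloor$. On $\beta$, insert at $x_1=s_0$ a hairpin in direction $-e_2$, of the least depth $N$ for which the sum of $Q_n$ along it is at least $c$. This sum is at most $c+5\epsilon_n$, and
\[
N\leq R_n+1+c/\epsilon_n\leq k^d/2,
\]
because $d\geq2$.

On $\alpha$, take the $k$ edges starting at $x_1=s_0$. Grow hairpins in direction $e_2$ on alternate edges, one step at a time, up to depth $k$. Then do the same in direction $e_3$ on alternate edges of the resulting path, and so on up to $e_d$. Each step adds two edges, and each round multiplies the number of edges by at least $k+1$. We can therefore stop when exactly $2N$ edges have been added. Put a rung at $x_1=s_0+2k+2$.

Up to this rung, $\alpha$ lies in $|x|\leq R_n$. Thus $\tau_\alpha=0$ and $c\leq\tau_\beta\leq c+1$. Lemma~\ref{lem:echo} gives $\dist_I(m_f^{Q_n},m_0)>2\gamma$ for large $n$, with $\gamma$ independent of the stage. By persistence, this survives all sufficiently distant modifications. Repeating the construction gives the required set.
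\end{proof}

\subsection{Complex absorbing potentials in higher dimensions}\label{sec:proofcap}

We realize the two wires as the wells of a double-well waveguide. Write $x=(s,y)\in\R\times\R^{d-1}$.

\begin{proof}[Proof of Theorem~\ref{thm:cap}]
\textit{Step 1: the cross-section.} Fix a real radial $U\in C_c^\infty(\R^{d-1})$ such that $-\Delta_y+U$ has a negative lowest eigenvalue, with normalized positive eigenfunction $\phi$. Put
\[
h_w=-\Delta_y+U(y-we_1)+U(y+we_1).
\]
We use the following standard facts about widely separated wells (see, e.g., \cite{Harrell}). For $w\geq w_0$, with $w_0$ large, the lowest eigenvalues $E_\pm(w)$ on functions even and odd in $y_1$ are simple. Each is isolated within its own parity class by a gap that is uniform in $w$. The normalized real eigenfunctions $\phi_\pm$ satisfy
\[
\big\|\phi_\pm-2^{-1/2}\big(\phi(\cdot-we_1)\pm\phi(\cdot+we_1)\big)\big\|\leq Ce^{-cw},\qquad0<E_--E_+\leq Ce^{-cw}.
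\]
Put $\tilde\phi_\pm=(h_w-E_\pm)^{-1}\partial_w\phi_\pm$, with the reduced resolvent in the relevant parity class. By the uniform gap, $E_\pm$, $\phi_\pm$ and $\tilde\phi_\pm$ have bounded $w$-derivatives of every order, the functions being measured in $L^2$. They also decay exponentially away from the wells, uniformly in $w$.

Fix a compact interval $I\subset(0,E_-(w_0)-E_+(w_0))$ of positive length, and write $k=\sqrt\lambda$. Fix a nonzero $b\in C_c^\infty(0,1)$ with $0\leq b<\min I$. Fix a real even $f_0\in C_c^\infty(-1,1)$ with $\hat f_0=\int f_0e^{iks}\dd s\neq0$ on $I$, and let $f=f_0(s)\phi_+(y;w_0)$.

\textit{Step 2: the potential.} With a smooth step function $\zeta$, equal to $0$ below $-1$ and to $1$ above $1$, set
\[
V=U(y-w(s)e_1)+U(y+w(s)e_1)-E_+(w(s))+b_1(s)\zeta(y_1)+b_2(s)\zeta(-y_1).
\]
We take $w=w_0$ and $b_1=b_2=0$ outside a sequence of disjoint \textit{cells}. A cell of large scale $\ell$ consists of the \textit{arms} $[\ell,3\ell]$ and the two \textit{couplers} $[\ell-\sqrt\ell,\ell]$ and $[3\ell,3\ell+\sqrt\ell]$. On the arms, $w=\ell^{1/8}$ and $b_j(s)=b(s/\ell-j)$. On the couplers, $w$ passes between $w_0$ and $\ell^{1/8}$ by a fixed rescaled smooth monotone profile that is constant near its ends. Then $V$ is bounded with all its derivatives. Constants below do not depend on the cells unless indicated.

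\textit{Step 3: comparison with approximate solutions.} Consider a product $\varphi_\lambda(s)\xi(s,y)$ with $\xi$ independent of $\lambda$. Define its \textit{size} as
\[
\sum_{j\in\Z}\|\varphi\|_{L^2(I;H^1(j,j+1))}\sup_{j\leq s\leq j+1}\|\xi(s,\cdot)\|_{L^2},
\]
and add the sizes for a finite sum of products. Suppose that $(A-iQ-\lambda-i\sigma)u_\lambda=f+g_\lambda$ with $\sigma>0$, and that $\tilde m(\lambda)=\langle u_\lambda,f\rangle$ has $\Im\tilde m\geq0$. We claim that
\begin{equation}\label{eq:compare}
\dist_I\big(m_f^Q(\cdot+i\sigma),\tilde m\big)\leq C\operatorname{size}(g).
\end{equation}
Indeed, $\tilde m-m_f^Q=\langle g_\lambda,R^Q(z)^*f\rangle$ at $z=\lambda+i\sigma$. So the integrand is at most $2|\langle g_\lambda,v\rangle|$, with $v$ the second vector in Lemma~\ref{lem:trace}. The map $B_j:H^1(j,j+1)\to L^2(\R^d)$ given by $\varphi\mapsto\varphi\xi$ has Hilbert--Schmidt norm at most $C\sup_{j\leq s\leq j+1}\|\xi(s,\cdot)\|$. By \eqref{eq:smooth}, $\int\|B_j^*v\|^2\dd\lambda\leq\pi\|B_j\|_{\rm HS}^2$. Cauchy--Schwarz and summation over $j$ give \eqref{eq:compare}.

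\textit{Step 4: reduction to two channels.} For $\varphi=(\varphi_+,\varphi_-)$, use the first-order adiabatic ansatz
\[
J\varphi=\sum_\pm\big(\varphi_\pm\phi_\pm+2w'\varphi_\pm'\tilde\phi_\pm\big).
\]
Let $q(s)\geq0$ be smooth and vanish on the couplers. Let $e(s)$ be $E_-(w(s))-E_+(w(s))$, cut off smoothly within unit distance of the arms so that it vanishes on them. Define
\[
\mathcal L\varphi=-\varphi''+\begin{pmatrix}0&0\\0&e\end{pmatrix}\varphi+\frac12\begin{pmatrix}b_1+b_2&b_1-b_2\\b_1-b_2&b_1+b_2\end{pmatrix}\varphi-(\lambda+iq)\varphi .
\]
When $A$ is applied to $J\varphi$, the term $-2w'\varphi_\pm'\partial_w\phi_\pm$ is cancelled by $(h_w-E_\pm)(2w'\varphi_\pm'\tilde\phi_\pm)$. Hence
\begin{equation}\label{eq:lift}
(A-iQ-\lambda)J\varphi=J\mathcal L\varphi-i(Q-q)J\varphi+\sum_\pm\sum_{l=0}^2\varphi_\pm^{(l)}\xi_{\pm,l}.
\end{equation}
The functions $\xi_{\pm,l}$ are independent of $\lambda$ and vanish outside the cells. On a cell,
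\[
\|\xi_{\pm,l}(s,\cdot)\|\leq C\big(w'^2+|w''|+|w'''|+e^{-c\ell^{1/8}}\big).
\]
If $\varphi$ is bounded in $L^2(I;H^3(j,j+1))$ uniformly in $j$, a cell therefore contributes size $O(\ell^{-1/4})$ to the last sum in \eqref{eq:lift}.

On the arms, $\mathcal L$ is diagonal in the components $(\varphi_+\pm\varphi_-)/\sqrt2$, with potentials $b_1$ and $b_2$. There we use the WKB waves
\begin{equation}\label{eq:wkb}
(k/k_j)^{1/2}\exp\Big(\pm\int^s\Big(ik_j-\frac q{2k_j}\Big)\Big),\qquad k_j=\sqrt{\lambda-b_j}.
\end{equation}
Their relative residual is $O(b_j'^2+|b_j''|+q^2+|q'|)$, with a corresponding bound for its derivative. Outside the arms we use \eqref{eq:wkb} for $\varphi_+$, with $k_j=k$. Since $b_2$ is a translate of $b_1$, the phase $\vartheta=\int_\ell^{3\ell}k_j$ is the same for $j=1,2$.

\textit{Step 5: no absorber.} Suppose that there are finitely many cells, contained in $(1,s_0)$, whose scales satisfy $\sum\ell_i^{-1/4}<\delta$. Take $q=0$. Because the phases agree, an even wave leaves each pair of arms as an even wave. We obtain a uniformly bounded approximate solution $\Psi$ of $\mathcal L\Psi=0$. It equals $(e^{iks},0)$ for $s\leq1$, and a unimodular multiple of this for $s\geq s_0$. By \eqref{eq:lift}, both $(A-\lambda)J\Psi$ and $(A-\lambda)J\overline\Psi$ have size at most $C\delta$.

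Let $\varphi^0$ be the outgoing solution of $-\varphi''-\lambda\varphi=f_0$. It equals $(i\hat f_0/2k)e^{ik|s|}$ for $|s|\geq1$. The Herglotz function $m_*=\langle\varphi^0,f_0\rangle$ has $\Im m_*=\hat f_0^2/(2k)$ on $I$. Let $\psi$ equal $(\varphi^0,0)$ for $s\leq1$ and $(i\hat f_0/2k)\Psi$ for $s\geq1$.

For $\sigma>0$, damp the two tails of $\psi$ by \eqref{eq:wkb}, with $q=0$ on $[-s_0,s_0]$ and $q=\sigma$ for $|s|\geq s_0+1$. At $\lambda+i\sigma$, with $Q=0$, the residual has size at most $C\delta+O_{s_0}(\sigma)$. Letting $\sigma\to0$ in \eqref{eq:compare} gives
\begin{equation}\label{eq:undamped}
\dist_I(m_f^0,m_*)\leq C\delta .
\end{equation}

\textit{Step 6: the echo.} For large $n$, add one cell of scale $\ell=\eta_n^{-1/(p+1)}$ and take $Q=Q_n$. Let $q$ be $\eta_n|s|^p$ times a smooth cutoff. The cutoff vanishes on $[-s_0,s_0]$ and on the new couplers, and equals $1$ at unit distance from these sets.

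Outside the new cell, the odd channel is closed, since $e>\lambda$ there. To the right of the new arms, take the solution of $-\varphi''+e\varphi=\lambda\varphi$ that decays as $s\to\infty$. It is a multiple of a real solution, so we can normalize it to be $e^{ik(s-3\ell)}+\nu e^{-ik(s-3\ell)}$ at $3\ell$, with $|\nu|=1$. This solution obeys
\[
\sup_s\int_I|\varphi(s)|^2\dd\lambda\leq C .
\]
Indeed, $\int_I|\varphi(s)|^2(4\pi k)^{-1}\dd\lambda$ is the diagonal of the kernel of the spectral projection onto $I$ of $-\partial_s^2+e\chi_{(3\ell,\infty)}$. That projection maps $L^2$ to $H^2$ with uniformly bounded norm. Derivatives of $\varphi$ are controlled by the equation.

To the left of the new arms, use the mirror image of this solution, cut off near $s=\ell/2$ where it is exponentially small. Its reflection coefficient $\nu'$ also has modulus one.

Match these solutions to the waves \eqref{eq:wkb}, with no incoming even wave from the right. The matching conditions are exactly \eqref{eq:system}, now with the even functions as channel 1. The two attenuation factors are
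\[
\exp\Big(-\int_\ell^{3\ell}\frac q{2k_j}\Big)\longrightarrow\exp\Big(-\int_1^3\frac{t^p\dd t}{2\sqrt{\lambda-b(t-j)}}\Big),\qquad j=1,2,
\]
where the convergence as $n\to\infty$ is uniform on $I$. The two limits differ because $t^p$ is strictly increasing. Hence $|t_-|\geq c$ and $t_+\leq1-c$. All amplitudes are bounded by a constant times $|X_1|$, and \eqref{eq:echo} gives $c\leq|Y_1/X_1|\leq1$. For the upper bound we used $t_+^2+t_-^2\leq1$.

Continue the even waves back to $s_0$ by \eqref{eq:wkb}. Since $\int_{s_0}^\ell q\leq1$, the reflection coefficient there still has modulus in $[c,1]$, with a smaller $c$. After scaling, we can therefore continue on $[-s_0,s_0]$ by
\[
\psi+r\,\frac{\hat f_0}{2k}\,\overline\Psi,\qquad c\leq|r(\lambda)|\leq1 .
\]
This is a left-going wave at $-s_0$, and we continue it by \eqref{eq:wkb}. Call the result $\varphi$. Then
\[
\tilde m=\langle J\varphi,f\rangle=m_*+r\,\hat f_0^2/(2k).
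\]
Consequently $\Im\tilde m\geq0$ and $\dist_I(\tilde m,m_*)\geq4\gamma$, where $\gamma>0$ does not depend on the earlier cells or on $\delta$.

It remains to bound the residual in \eqref{eq:lift}. The $L^2(I;H^3(j,j+1))$ norm of $\varphi$ is at most $Ce^{-c|j|/\ell}$.
\begin{itemize}
\item The adiabatic and WKB errors have size at most $C\delta$ on the earlier cells, and $O(\ell^{-1/4})$ elsewhere.
\item The cutoff of $\varphi_-$, and the neglected term $q\varphi_-$ outside the arms, have size $O(1/\ell)$.
\item The term $(Q-q)J\varphi$ has size $O_{s_0}(\eta_n)$ on $|s|\leq s_0+1$, and $O(\ell^{-1/2})$ near the new couplers. Elsewhere $|Q-q|\leq C\eta_n(|y|^p+|y||s|^{p-1})$. Since $w\leq\ell^{1/8}$, this part has size $O(\ell^{-7p/8}+\ell^{-7/8})$.
\end{itemize}
The extra residual $-i\sigma J\varphi$ in \eqref{eq:compare} has size tending to zero as $\sigma\to0$. Hence
\begin{equation}\label{eq:damped}
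\dist_I(m_f^{Q_n},m_*)\geq4\gamma-C\delta-o(1)\qquad(n\to\infty).
\end{equation}

\textit{Step 7: infinitely many cells.} Fix $\delta$ so that $C\delta\leq\gamma$ in \eqref{eq:undamped} and \eqref{eq:damped}. Add cells one at a time by Step 6, for indices $n_1<n_2<\cdots$. We take these so large that $\sum\ell_i^{-1/4}<\delta$ and the left-hand side of \eqref{eq:damped} exceeds $2\gamma$. By persistence, each of these inequalities survives all later cells, provided they are far enough away.

The finite-cell potentials converge boundedly and pointwise to the final $V$. By Lemma~\ref{lem:strong}(i), \eqref{eq:undamped} holds for $V$ as well. Thus $\dist_I(m_f^{Q_{n_i}},m_f^0)>\gamma$ for every $i$. By Lemma~\ref{lem:strong}(ii), the densities $\pi^{-1}\Im m_f^{Q_n}$ do not converge to $\rho_f$ in measure on $I$.
\end{proof}

\end{document}
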